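\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eD}{\mathfrak{D}}
\newcommand{\Usm}{\mathfrak{U}_{\mathrm{SM}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[Folk theorems for ergodic MFG]{Folk Theorems for Ergodic Mean Field Games with Weakly Coupled Dynamics and Local Information}
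\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nash equilibria of $N$-person games with ergodic cost are known to converge to mean field game solutions when each player sees only his own state and the states evolve independently. We show that this can be destroyed by an arbitrarily weak dependence of the transitions on the empirical measure, once players remember their own past. We work in discrete time, on compact spaces, under a minorization condition. For weak couplings satisfying identifiability conditions, we characterize the costs of exact uniform Nash equilibria for all large $N$. Every stationary control whose cost is below a mean field minmax level is a limit of such equilibria. For finite models coupled through noisy imitation, with a control that acts in every state, the memory need not grow with $N$: for each $\delta>0$, one finite automaton, independent of $N$, is a $\delta$-Nash equilibrium for all large $N$, with cost within $\delta$ of the stationary social optimum.
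\end{abstract}

\maketitle

\section{\bf Introduction}

This article asks whether a player in a large game with ergodic cost is negligible when nobody can see him. Mean field games (MFG), introduced by Huang, Malham\'e and Caines \cite{HMC} and by Lasry and Lions \cite{LL}, assume that he is: the representative agent optimizes against a population that does not react to him. The assumption is justified by proving that Nash equilibria of $N$-person games converge to MFG solutions.

For ergodic cost, such convergence theorems were obtained for diffusions in \cite{LL,Fel,BP,ABC}, and for discrete time Markov processes by Biswas \cite{Bis}, which is our starting point. Tangpi and Zhang \cite{TZ} recently treated open-loop equilibria of displacement monotone games. In all these works the players do not react to each other's states, and the dynamics do not depend on the empirical measure. For transition kernels that do depend on it, existence of ergodic MFG solutions was proved by Wi\k{e}cek \cite{Wie} and Saldi \cite{Sal}. The $N$-person approximation theorem of \cite{Sal} returns to uncoupled dynamics.

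Convergence is known to fail when players watch each other. Cardaliaguet and Rainer \cite{CR} consider ergodic differential games in which everyone observes the entire past of all positions. Using approximate equilibria, they obtain a whole interval of limit costs. Doncel, Gast and Gaujal \cite{DGG} give examples in which the players observe the exact empirical measure. Local information, on the other hand, is generally regarded as the safe case; see the introductions of \cite{CR,TZ}.

We show that its safety depends on the dynamics being uncoupled. Let the kernel of a player be $(1-\eps)P_0(dy|x,u)+\eps Q(dy|x,u,\mu)$, where $\mu$ is the empirical measure of the others. Each player knows only his own history. A deviation then changes the transition law of any other player by $O(\eps/N)$. Our contributions are the following.
\begin{itemize}
\item[--] Under minorization and identifiability assumptions, for all small $\eps>0$ and all large $N$, we characterize the cost vectors of \emph{exact} uniform Nash equilibria (Theorem~\ref{T1}). The assumptions are generic in finite models with at least two actions and no more actions than states.
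\item[--] Under the same assumptions, every stationary control whose cost is below a mean field minmax level is a limit of exact equilibria (Theorem~\ref{T2}). This includes every control that does better than an MFG solution.
\item[--] In finite models coupled through noisy imitation, with a control that acts in every state, the stationary social optimum is sustained up to any $\delta>0$ by \emph{a single finite automaton that does not depend on $N$} (Theorem~\ref{T3}).
\end{itemize}
Both coupling and memory are needed: if $\eps=0$, or if $\eps$ is small and the players use Markov controls, only MFG solutions occur as stationary limits (Proposition~\ref{P1}).

The third result is perhaps the least expected. No individual with bounded memory can detect a change of order $1/N$, and a fixed automaton responds continuously to the population. With a fixed discount factor, such continuity is what makes players negligible \cite{Gre,Sab}. In our construction the population stores an angle that its mean field dynamics conserve exactly. The long run behaviour of this angle is decided by forces of order $1/N$, and one of these is the conduct of a single player.

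Several tools come from other subjects. Statistical review in undiscounted repeated games goes back to Radner \cite{Rad} and Lehrer \cite{Leh}, and contagious punishment to Kandori \cite{Kan}. Deb, Sugaya and Wolitzky \cite{DSW} use communication through actions to prove a folk theorem, with a stronger equilibrium notion, for a fixed number of anonymously matched players. Their games have no controlled states. Our encoding of messages is that of integrity codes \cite{Cag}. Exact simulation of a coin with polynomial bias is a Bernoulli factory \cite{KO,MP}. The influence of one individual on a neutral population is familiar from the voter model \cite{Mob}.

Section~\ref{S2} presents the model and assumptions. Section~\ref{S3} states the results and proves Theorem~\ref{T2} and Proposition~\ref{P1}. Theorems~\ref{T1} and~\ref{T3} are proved in Sections~\ref{S4} and~\ref{S5}, which are independent of each other.

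\subsection{Notation}
For a compact metric space $E$, $\cP(E)$ is the set of Borel probability measures with the weak topology, metrized by the $1$-Wasserstein distance $\eD$. We write $\mu(f)=\int f\,d\mu$ and $\norm{\mu-\mu'}=\sup_A|\mu(A)-\mu'(A)|$. For functions, $\norm{\cdot}$ is the supremum norm. Kernels and costs are extended to randomized actions by integration. On a finite set, measures are row vectors. Throughout, $n=N-1$. The positive constants $C$ and $c$ may change from line to line.

\section{\bf Model and Assumptions}\label{S2}

The state space $\X$ and the action space $\U$ are compact metric spaces. The running cost $r\colon\X\times\U\times\cP(\X)\to\R$ is continuous. For $\eps\in[0,1)$ the transition kernel is
\begin{equation}\label{kernel}
P(dy|x,u,\mu)=(1-\eps)P_0(dy|x,u)+\eps\,Q(dy|x,u,\mu).
\end{equation}
In the $N$-person game, player $i$ has state $X^i_t$ and action $U^i_t$, and
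\[
\mu^i_t=\frac1n\sum_{j\ne i}\delta_{X^j_t}.
\]
Given the past and the current actions, the states $X^i_{t+1}$ are independent with laws $P(\cdot|X^i_t,U^i_t,\mu^i_t)$.

A \emph{strategy} of player $i$ gives $U^i_t$ as a Borel function of $X^i_0,\dots,X^i_t$ and of private random variables drawn at times $0,\dots,t$. These variables are independent across players and times. A player observes neither the others, nor $\mu^i_t$, nor his own cost, and there is no public signal. A \emph{Markov control} draws $U^i_t$ from a law depending only on $(t,X^i_t)$. The set $\Usm$ of stationary Markov controls consists of the Borel maps $v\colon\X\to\cP(\U)$. A \emph{finite automaton} is a strategy with a finite memory set and a fixed initial memory. It draws the action from a law depending on the memory and the state. It draws the new memory from a law depending on these, the action and the next state.

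Let $\cF_t$ be the whole past just before the actions at time $t$ are drawn, and $\cF_t^+$ the past just after. We use the following assumptions.
\begin{itemize}
\item[{\bf(A1)}] $P_0$ and $Q$ are continuous maps into $(\cP(\X),\norm{\cdot})$. There are $\gamma\in(0,1)$, $\nu\in\cP(\X)$ and $\Lambda<\infty$ such that
\[
P_0(\cdot|x,u)\ge\gamma\nu,\qquad\norm{Q(\cdot|x,u,\mu)-Q(\cdot|x,u,\mu')}\le\Lambda\norm{\mu-\mu'}.
\]
\end{itemize}
We call the coupling \emph{weak} if $\eps\le1/2$ and $\eps\Lambda\le\gamma/4$. The next assumption says that $Q$ responds to some statistic that a player can control.
\begin{itemize}
\item[{\bf(A2)}] There is $\varphi\in C(\X)$ whose smallest and largest ergodic averages under $P_0$, over all controls, are $0$ and $1$. There is $v^0\in\Usm$ whose invariant law $\eta$ under $P_0$ satisfies $\eta(\varphi)=0$. There are a bounded Borel function $g$ and a neighbourhood $O$ of $\eta$ such that $G(x,u,\mu)=\int g(x,u,y)Q(dy|x,u,\mu)$ satisfies
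\[
|G(x,u,\mu')-G(x,u,\mu)-(\mu'-\mu)(\varphi)|\le\tfrac18\norm{\mu'-\mu}
\]
for all $(x,u)$ and all $\mu,\mu'\in O$.
\end{itemize}
We say that a kernel $\Pi(\cdot|z)$ \emph{identifies} $z$ if $\zeta\mapsto\int\Pi(\cdot|z)\zeta(dz)$ is injective on probability measures.
\begin{itemize}
\item[{\bf(A3)}] For all large $N$ and all $(x_j,u_j)_{2\le j\le N}$, the kernel $\bigotimes_{j\ge2}Q(\cdot|x_j,u_j,\mu^j)$ identifies $x_1$, where $\mu^j=\frac1n\sum_{l\ne j}\delta_{x_l}$.
\item[{\bf(A4)}] For all $(x,\mu)$, the kernel $P(\cdot|x,u,\mu)$ identifies $u$.
\end{itemize}

\begin{example}
Let $\X$ be a torus, $\U\subset\X$ a compact set with at least two points, and $p$ a wrapped Gaussian density. Put $P_0(dy|x,u)=p(y-x-u)\,dy$ and $Q(\cdot|x,u,\mu)=p*\mu$. Then (A1) holds. Convolution with $p$ is injective on measures, which gives (A3) and (A4). A constant control leaves Lebesgue measure invariant, and changing it on a small ball destroys this invariance. Some $\varphi=p*g$ with $g$ continuous separates the two invariant laws. After an affine normalization, (A2) holds with $G=\mu(\varphi)$.
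\end{example}

\begin{example}[Generic finite models]
Let $2\le|\U|\le|\X|<\infty$. Suppose $P_0$ has positive entries and, for each $x$, the vectors $P_0(\cdot|x,u)$, $u\in\U$, are linearly independent. Then, for $Q$ in a residual subset of the kernels of class $C^1$ in $\mu$, (A1)--(A3) hold, and (A4) holds for small $\eps$.

Only (A2) and (A3) need an argument. Two deterministic controls that differ at exactly one state have different invariant laws, so we can fix $\varphi$, $v^0$ and $\eta$. For each $(x,u)$ we require of $\mu\mapsto Q(\cdot|x,u,\mu)$ that its derivative at $\eta$ be invertible on vectors of sum zero, and that it separate each pair of distinct rational points. Each of these countably many conditions is open. Each is dense, since it fails for $(1-s)Q+s\mu$ for only finitely many $s$. By the first condition we can choose $g$ so that $G$ has derivative $\varphi$ at $\eta$, which gives (A2). For (A3), let $N\ge|\X|$ and $z\in\X$. Assign to each $z'\ne z$ a different player $j\ge2$, and a function of $y_j$ whose $Q$-mean is $1$ if $x_1=z$ and $0$ if $x_1=z'$. The product of these functions has mean $\Ind_{\{x_1=z\}}$.
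\end{example}

We end the section with two standard estimates.

\begin{lemma}\label{Lacoe}
Let $\ell\in C(\X\times\U)$, and let $\Pi(\cdot|x,u)\ge\gamma'\nu$ be a continuous kernel, where $\gamma'>0$. Let $\lambda$ be the optimal ergodic cost for $(\ell,\Pi)$. Suppose that the law of $X_{t+1}$ given $\cF_t^+$ is within $\beta_t$ of $\Pi(\cdot|X_t,U_t)$ in total variation. Then
\[
\frac1T\E\sum_{t<T}\ell(X_t,U_t)\ge\lambda-e_T,\qquad e_T=\frac{2\norm{\ell}}{\gamma'T}\Big(1+\E\sum_{t<T}\beta_t\Big).
\]
There is an optimal control in $\Usm$, depending only on $(\ell,\Pi)$, under which the left side is at most $\lambda+e_T$.
\end{lemma}
\begin{proof}
The map $V\mapsto\min_u\{\ell+\Pi V-\gamma'\nu(V)\}$ is a contraction of $C(\X)$. Its fixed point satisfies $\norm V\le\norm\ell/\gamma'$ and $V+\lambda=\min_u\{\ell+\Pi V\}$, with $\lambda=\gamma'\nu(V)$. Hence
\[
\ell(X_t,U_t)\ge\lambda+V(X_t)-\E[V(X_{t+1})|\cF_t^+]-2\norm V\beta_t.
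\]
For a Borel minimizing selector the opposite inequality holds, with $+2\norm V\beta_t$. Sum over $t$. The case $\beta_t=0$ shows that $\lambda$ is the optimal cost.
\end{proof}

Under (A1) and weak coupling, for $v\in\Usm$ the map $\mu\mapsto\int P(\cdot|x,v(x),\mu)\mu(dx)$ contracts total variation by the factor $1-\gamma/4$. We denote its fixed point by $\mu_v$.

\begin{lemma}\label{Lcoup}
Assume {\rm(A1)} and weak coupling. Let $S$ be a set of players using arbitrary strategies.
\begin{itemize}
\item[(i)] Consider two copies of the game, with arbitrary initial states, in which each $j\notin S$ uses the same Markov control. They can be coupled so that, for $j\notin S$, the two values of $(X^j_t,U^j_t)$ differ with probability at most $(1-\gamma/4)^t+4\eps\Lambda|S|/(\gamma n)$.
\item[(ii)] Let $|S|\le1$, and let every $j\notin S$ use $v\in\Usm$. The game can be coupled with $N$ independent stationary chains with kernel $P(\cdot|x,u,\mu_v)$ and control $v$ so that the same probability is at most $(1-\gamma/4)^t+o(1)$. In particular, $\E\eD(\mu^i_t,\mu_v)\le C(1-\gamma/4)^t+o(1)$ for every $i$.
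\end{itemize}
Here $o(1)\to0$ as $N\to\infty$, uniformly in $t$, the initial state and the strategies of $S$.
\end{lemma}
\begin{proof}
For $j\notin S$, use the same action when the states agree. Couple the next states maximally, independently across players. Let $d_t$ be the largest disagreement probability outside $S$. In case (i),
\[
d_{t+1}\le(1-\gamma/2)d_t+\eps\Lambda(d_t+|S|/n),
\]
which gives the bound. In case (ii), add the term $\E\sup_{x,u}\norm{Q(\cdot|x,u,\pi)-Q(\cdot|x,u,\mu_v)}$, where $\pi$ is the empirical measure of $n$ independent samples from $\mu_v$. It tends to $0$ by uniform continuity and the law of large numbers.
\end{proof}

\section{\bf Mean Field Games and Nash Equilibria}\label{S3}

For $\mu\in\cP(\X)$, let $\varrho_\mu$ be the optimal ergodic cost for $r(\cdot,\cdot,\mu)$ and $P(\cdot|\cdot,\cdot,\mu)$. For $v\in\Usm$ put
\[
\varrho(v)=\int r(x,v(x),\mu_v)\,\mu_v(dx),\qquad\bar\varrho=\sup_{w\in\Usm}\varrho_{\mu_w}.
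\]
Thus $\varrho(v)$ is the cost when the whole population uses $v$. The \emph{mean field minmax level} $\bar\varrho$ is the cost that a stationary population can impose on an optimizing agent. We call $v$ an \emph{MFG solution} if $\varrho(v)=\varrho_{\mu_v}$. On compact spaces, one exists whenever the cost and the kernel are continuous and the kernel is uniformly minorized \cite[Theorem~2.2]{Sal}. Every MFG solution satisfies $\varrho(v)\le\bar\varrho$.

For a profile of strategies $\sigma=(\sigma^1,\dots,\sigma^N)$ and an initial state $\mathbf x\in\X^N$, define
\begin{gather*}
J_i^T(\mathbf x,\sigma)=\frac1T\E\sum_{t<T}r(X^i_t,U^i_t,\mu^i_t),\\
\overline J_i(\sigma)=\limsup_{T\to\infty}\sup_{\mathbf x}J_i^T(\mathbf x,\sigma),\qquad
\underline J_i(\sigma)=\liminf_{T\to\infty}\inf_{\mathbf x,\sigma'}J_i^T(\mathbf x,(\sigma',\sigma^{-i})),\\
\Delta(\sigma,\mu)=\limsup_{T\to\infty}\sup_{\mathbf x}\frac1T\E\sum_{t<T}\eD(\mu^1_t,\mu).
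\end{gather*}
Here $\sigma'$ ranges over all strategies of player $i$.

\begin{definition}
A profile $\sigma$ is a \emph{$\delta$-Nash equilibrium} if $\overline J_i(\sigma)\le\underline J_i(\sigma)+\delta$ for all $i$. It is a \emph{Nash equilibrium} if this holds with $\delta=0$. A sequence of $N$-person profiles $\sigma_N$ \emph{converges to} $v\in\Usm$ if $\Delta(\sigma_N,\mu_v)\to0$ and $\max_i|\overline J_i(\sigma_N)-\varrho(v)|\to0$.
\end{definition}

This is the uniform notion of equilibrium. At a Nash equilibrium the averages $J_i^T$ converge, uniformly in $\mathbf x$. No deviation gains anything from any initial state, whether the ergodic cost is defined by $\limsup$ or by $\liminf$.

\begin{theorem}\label{T1}
Assume {\rm(A1)--(A3)}. There are $\eps_0>0$ and $N_0$, independent of $r$, with the following property. Let $0<\eps\le\eps_0$, $N\ge N_0$, and let {\rm(A4)} hold. Then $(c_1,\dots,c_N)$ is the cost vector of a Nash equilibrium if and only if
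\begin{itemize}
\item[(a)] some profile $\sigma$ satisfies $J_i^T(\mathbf x,\sigma)\to c_i$ for all $i$, uniformly in $\mathbf x$; and
\item[(b)] some profile $\tau$ satisfies $\underline J_i(\tau)\ge c_i$ for all $i$.
\end{itemize}
The equilibrium can be chosen to reproduce $\sigma$, in the following sense. If the expected time averages of a bounded Borel function of all states and actions converge under $\sigma$ to a constant, uniformly in $\mathbf x$, then they converge uniformly to that constant under the equilibrium.
\end{theorem}

\begin{theorem}\label{T2}
Assume {\rm(A1)--(A4)} and $0<\eps\le\eps_0$. Let $v\in\Usm$ satisfy $\varrho(v)<\bar\varrho$. Then for all large $N$ there are Nash equilibria $\sigma_N$ that converge to $v$.
\end{theorem}

For the third theorem we consider a particular class of couplings.
\begin{itemize}
\item[{\bf(B)}] $\X$ and $\U$ are finite, and $P_0\ge\gamma\nu$ for some $\gamma>0$ and $\nu\in\cP(\X)$. For every $x$, the map $u\mapsto P_0(\cdot|x,u)$ is not constant. Moreover $Q(\cdot|x,u,\mu)=\mu q$, where $q$ is an invertible stochastic matrix.
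\end{itemize}
Thus, with probability $\eps$, the next state of a player is a noisy copy of the state of a random other player. He is not told when this happens. Let $P_0^v$ be the matrix $P_0(y|x,v(x))$. Under (B), $\mu_v$ is the invariant law of $(1-\eps)P_0^v+\eps q$, so it is well defined for every $\eps<1$. We call $v$ \emph{economical} if $\varrho(v)\le\varrho(v')$ whenever $\mu_{v'}=\mu_v$.

\begin{theorem}\label{T3}
Assume {\rm(B)} and $0<\eps<1$. Let $v\in\Usm$ be economical, with $\varrho(v)\le\bar\varrho$. For every $\delta>0$ there is a finite automaton $\mathfrak a$, independent of $N$, such that for all large $N$ the profile $\sigma=(\mathfrak a,\dots,\mathfrak a)$ is a $\delta$-Nash equilibrium and
\[
|\overline J_i(\sigma)-\varrho(v)|\le\delta\quad\text{for all }i,\qquad\Delta(\sigma,\mu_v)\le\delta.
\]
\end{theorem}

A minimizer of $\varrho(\cdot)$ is economical and costs no more than an MFG solution. So Theorem~\ref{T3} always applies to the stationary social optimum. Deviations are not restricted to automata.

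\begin{proposition}\label{P1}
Assume {\rm(A1)} and weak coupling. Let $\sigma_N$ be $\delta_N$-Nash equilibria converging to $v$, with $\delta_N\to0$. If $\eps=0$, or if every $\sigma_N$ consists of Markov controls, then $v$ is an MFG solution.
\end{proposition}

\begin{example}
Let $\X=\U=\{0,1\}$, $P_0(1|x,u)=(1+2u)/4$, $Q=\mu$ and $r=u+4\mu(\{0\})$. Then (A1)--(A4) and (B) hold. If $v$ has mean action $\bar u$ under $\mu_v$, then $\varrho(v)=3-\bar u$. For every $\eps$, the only MFG solution is $u\equiv0$, with cost $3$. For $\eps=0$ no other control is a limit of equilibria. For every small $\eps>0$, each cost in $[2,3)$ is a limit of exact equilibrium costs. Each is also attained up to $\delta$ by a $\delta$-Nash automaton that does not depend on $N$.
\end{example}

\begin{remark}
The strategies in Theorems~\ref{T1} and~\ref{T2} depend on $N$ and use unbounded memory. The size of the automaton in Theorem~\ref{T3} depends on the model, including $\eps$, and on $v$ and $\delta$. We do not claim sequential rationality in either case.
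\end{remark}

\begin{proof}[Proof of Theorem~\ref{T2}]
The constant $\eps_0$ will be chosen so that the coupling is weak. Take $w$ with $\varrho_{\mu_w}>\varrho(v)$, and put $\sigma=(v,\dots,v)$ and $\tau=(w,\dots,w)$. Under $\sigma$ the chain on $\X^N$ is uniformly ergodic. Hence (a) holds with a common value $c_i=c^N$, and $c^N\to\varrho(v)$ by Lemma~\ref{Lcoup}(ii). The same lemma, uniform continuity of $r$ and $Q$, and Lemma~\ref{Lacoe} give $\underline J_i(\tau)\ge\varrho_{\mu_w}-o(1)$. So (b) holds for large $N$. Theorem~\ref{T1} gives an equilibrium $\sigma_N$ with costs $c^N$ and $\Delta(\sigma_N,\mu_v)=\Delta(\sigma,\mu_v)=o(1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P1}]
Let player $1$ switch to the optimal control of Lemma~\ref{Lacoe} for the environment $\mu_v$. If $\eps=0$, the others are unaffected. If they use Markov controls, Lemma~\ref{Lcoup}(i) shows that $\Delta(\cdot,\mu_v)$ changes by $O(1/N)$. In both cases Lemma~\ref{Lacoe} gives $\underline J_1(\sigma_N)\le\varrho_{\mu_v}+o(1)$. Hence $\varrho(v)\le\varrho_{\mu_v}$, and the reverse inequality always holds.
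\end{proof}

\section{\bf Proof of Theorem~\ref{T1}}\label{S4}

An equilibrium satisfies (a) and (b) with $\sigma$ and $\tau$ equal to itself. For the converse, we show that the players can send each other messages, and that together they can measure the cost of any one of them.

All estimates below are uniform in the initial state and in the strategy of a deviating player. They therefore hold conditionally on $\cF_s$ for any stretch of play that starts at time $s$ and in which the other players use fresh randomization. For a bounded function $f(x,u,y)$ put
\[
\hat f(x,u,y)=\eps^{-1}\Big(f(x,u,y)-(1-\eps)\int f(x,u,y')P_0(dy'|x,u)\Big).
\]
Then
\begin{equation}\label{hat}
\int\hat f(x,u,y)P(dy|x,u,\mu)=\int f(x,u,y)Q(dy|x,u,\mu).
\end{equation}

\subsection{A signal that cannot be erased}
Let $v^1$ be the optimal control of Lemma~\ref{Lacoe} for $(-\varphi,P_0)$. During a time interval, called a \emph{slot}, a player is \emph{silent} if he uses $v^0$, and he \emph{signals} if he uses $v^1$. Silence is almost extremal for $\varphi$, so a third player cannot cancel a signal.

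\begin{lemma}\label{Lsignal}
There are $\eps_0>0$ and $N_0\ge3$ with the following property. For $0<\eps\le\eps_0$, $N\ge N_0$ and $\beta\in(0,1/2)$, there are a slot length at most $C_{\eps,N}\log(1/\beta)$ and a test, based on a listener's own history in the slot, such that:
\begin{itemize}
\item[(i)] if all players are silent, listener $k$ hears a signal with probability at most $\beta$;
\item[(ii)] if $j$ signals, $i$ uses any strategy and all others are silent, where $i,j,k$ are distinct, then $k$ hears a signal with probability at least $1-\beta$.
\end{itemize}
\end{lemma}
\begin{proof}
We take $\eps_0$ small enough for the coupling to be weak. In this proof $C$ does not depend on $\eps$ or $N$, and $o(1)$ is uniform in $\eps$. Let $(Y_t,V_t)$ be the stationary game in which all players are silent. Let $\pi_t$ be the empirical measure of $(Y^l_t)_{l\ne k}$, and put $a=\E G(Y^k_t,V^k_t,\pi_t)$.

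Couple $Y$ with independent stationary chains with kernel $P_0$ and control $v^0$. The disagreement probabilities satisfy $d_{t+1}\le(1-\gamma/2)d_t+\eps$. Letting $t\to\infty$ and using stationarity, we obtain
\begin{equation}\label{stat}
\E\varphi(Y^l_t)\le C\eps,\qquad\E\eD(\pi_t,\eta)\le C\eps+o(1).
\end{equation}

Now let $(X_t,U_t)$ be the game in case (ii), coupled with $(Y_t,V_t)$ by Lemma~\ref{Lcoup}(i) with $S=\{i,j\}$. Let $\pi'_t$ be obtained from $\pi_t$ by replacing $Y^i_t,Y^j_t$ with $X^i_t,X^j_t$. The function $G$ is bounded, and Lipschitz in $\mu$ for total variation. Hence
\[
n\,\E|G(X^k_t,U^k_t,\mu^k_t)-G(Y^k_t,V^k_t,\pi'_t)|\le C\eps+Cn(1-\gamma/4)^t.
\]
We have $\norm{\pi'_t-\pi_t}\le2/n$. By \eqref{stat}, both measures lie in $O$ outside an event of probability $C\eps+o(1)$. Use (A2) when they do, and the Lipschitz bound otherwise. Together with \eqref{stat}, this gives
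\[
n\big(\E G(X^k_t,U^k_t,\mu^k_t)-a\big)\ge\E\varphi(X^i_t)+\E\varphi(X^j_t)-\tfrac14-C\eps-o(1)-Cn(1-\gamma/4)^t.
\]
Average over $t<T_*$, and apply Lemma~\ref{Lacoe} with $\Pi=P_0$ and $\beta_t=\eps$. Up to $C(\eps+1/T_*)$, the average of $\E\varphi(X^i_t)$ is at least $0$ and that of $\E\varphi(X^j_t)$ is at least $1$. Choose $\eps_0$ small, $N_0$ large, and then $T_*=T_*(N)$ large. By \eqref{hat},
\[
\frac1{T_*}\E\sum_{t<T_*}\hat g(X^k_t,U^k_t,X^k_{t+1})\ge a+\frac1{2n}.
\]
In case (i), Lemma~\ref{Lcoup}(i) with $S=\emptyset$ bounds the same quantity by $a+1/(8n)$, if $T_*$ is large.

Let a slot consist of $M$ stretches of length $T_*$. The listener hears a signal if his average of $\hat g$ over the slot exceeds $a+1/(4n)$. By Azuma's inequality, both error probabilities are at most $e^{-c_{\eps,N}M}$.
\end{proof}

We enlarge $N_0$ so that (A3) holds for $N\ge N_0$, and we fix $\eps$ and $N$.

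\subsection{Measuring the cost of another player}
\begin{lemma}\label{Linv}
Let $\Theta$, $Z$ and $E$ be compact metric spaces. Let $\Pi(de|\theta,z)$ be a weakly continuous kernel that identifies $z$ for each $\theta$. For $f\in C(\Theta\times Z)$ and $\delta>0$ there is $F\in C(\Theta\times E)$ such that $|\int F(\theta,e)\Pi(de|\theta,z)-f(\theta,z)|\le\delta$ for all $(\theta,z)$.
\end{lemma}
\begin{proof}
Fix $\theta$. The functions $z\mapsto\int F\,d\Pi(\cdot|\theta,z)$, $F\in C(E)$, form a subspace of $C(Z)$ containing the constants. A signed measure annihilating it is a multiple of the difference of two probability measures with the same mixture, so it is zero. By the Hahn--Banach theorem the subspace is dense. A function $F$ that gives error less than $\delta$ at $\theta$ also does so near $\theta$. Combine finitely many such functions by a partition of unity on $\Theta$.
\end{proof}

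Put $W^j_t=(X^j_t,U^j_t,X^j_{t+1},U^j_{t+1},X^j_{t+2})$.

\begin{lemma}\label{Laudit}
For $\delta>0$ there are a finite Borel partition of $(\X\times\U)^2\times\X$ and a function $\Psi$ of $n$ cells with the following property. Let $\Psi^i_t$ be the value of $\Psi$ on the cells containing $W^j_t$, $j\ne i$. Then, under every profile,
\[
\big|\E[\Psi^i_t|\cF_t^+]-r(X^i_t,U^i_t,\mu^i_t)\big|\le\delta.
\]
\end{lemma}
\begin{proof}
By (A3) and \eqref{hat}, applied to each factor of a product test function, the kernel $\bigotimes_{j\ne i}P(\cdot|x_j,u_j,\mu^j)$ identifies $x_i$. We use Lemma~\ref{Linv} three times, each with error $\delta/4$.

First, (A4) gives a continuous $F_1(x,\mu,y)$ whose integral against $P(dy|x,u,\mu)$ approximates $r(x,u,\mu)$.

Second, take $\theta=((x_j,u_j)_{j\ne i},y_i)$ and $z=x_i$. We obtain a continuous function $F_2((x_j,u_j,y_j)_{j\ne i},y_i)$ whose integral over the next states $(y_j)_{j\ne i}$ approximates $F_1(x_i,\mu^i,y_i)$.

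Third, go one step later, with $\theta=(x_j,u_j,y_j,u'_j)_{j\ne i}$ and $z=y_i$. We obtain a continuous function $F_3$ of $(W^j_t)_{j\ne i}$ whose conditional mean given $\cF_{t+1}^+$ approximates $F_2$.

Given $\cF_t^+$, the state $X^i_{t+1}$ is independent of $(X^j_{t+1})_{j\ne i}$. So $\E[F_3|\cF_t^+]$ is within $3\delta/4$ of the cost. Finally, $F_3$ is uniformly continuous, so it is within $\delta/4$ of a function of the cells of a fine partition.
\end{proof}

\subsection{The equilibrium}
Let $\sigma$ and $\tau$ be as in (a) and (b), and fix $\delta\in(0,1)$. Choose $T_0\ge1/\delta$ such that, for all $i$, $\mathbf x$ and $\sigma'$,
\begin{equation}\label{T0}
|J_i^{T_0}(\mathbf x,\sigma)-c_i|\le\delta,\qquad J_i^{T_0}(\mathbf x,(\sigma',\tau^{-i}))\ge c_i-\delta.
\end{equation}
Take $\Psi$ from Lemma~\ref{Laudit}. We define a profile on a finite time interval, called an \emph{epoch}, consisting of $K=\lceil1/\delta\rceil$ rounds. Each player starts the epoch \emph{calm}. If he becomes \emph{alarmed}, he stays so until the epoch ends. A round has two stages, with parameters $m$ and $M$ chosen below.

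\smallskip
\emph{Play stage.} It lasts $MT_0$ steps and is followed by two steps with a fixed action. Player $j$ uses $\sigma^j$ if he is calm and $\tau^j$ if he is alarmed. He restarts this strategy every $T_0$ steps.

\smallskip
\emph{Message stage.} Each player $i$ in turn is audited by player $i+1\pmod N$. The auditor draws $m$ independent uniform times from the play stage and transmits them. Then each $j\notin\{i,i+1\}$ transmits the cells of $W^j_t$ at the times he has decoded. The auditor averages $\Psi$ over the $m$ times, using the decoded reports and his own data. He becomes alarmed if the result is below $c_i-4\delta$.

Messages are binary strings of fixed length, sent on a fixed schedule, and every string is decoded as some message. A bit takes a pair of slots: $0$ is (signal, silence) and $1$ is (silence, signal). An alarmed player signals in all his own slots. In the slots of others, every player is silent and listens. A listener becomes alarmed if he hears a pair that is of neither of the two valid forms.

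\smallskip
\emph{Choice of parameters.} Let $R^i_k$ be the realized average cost of player $i$ in the play stage of round $k$. Let $S^i_k$ be the true average of $\Psi^i_t$ over the times drawn by his auditor. The variables $\Psi^i_t-\E[\Psi^i_t|\cF_t^+]$ are bounded, and orthogonal at time distance at least $2$. The sampled times are independent of them. Chebyshev's inequality and Lemma~\ref{Laudit} give, for every strategy of player $i$,
\begin{equation}\label{SR}
\Prob(|S^i_k-R^i_k|>2\delta)\le C_{\Psi,r,\delta}\Big(\frac1m+\frac1M\Big)\le\frac{\delta}{NK},
\end{equation}
once $m$ and $M$ are large. Fix such an $m$.

If nobody deviates and all are calm at the start of round $k$, then \eqref{T0} and Azuma's inequality show that, for large $M$,
\begin{equation}\label{Rc}
|R^i_k-c_i|\le2\delta\quad\text{with conditional probability at least }1-\delta/(NK).
\end{equation}
An epoch has $O(\log M)$ slots. By Lemma~\ref{Lsignal}, slots of length $O(\log\log M)$ make the sum of the error probabilities, over all slots and listeners, at most $\delta$. We take $M$ so large that the play stages fill a fraction at least $1-\delta$ of the epoch. From now on $C$ depends only on $\norm r$.

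\smallskip
\emph{No deviation.} Outside an event of probability $3\delta$, all slots are heard correctly, $|S^i_k-R^i_k|\le2\delta$ for all $i$ and $k$, and the inequality in \eqref{Rc} holds in every round that starts calm. By induction on the rounds, nobody is then ever alarmed. Hence each player's expected average cost over the epoch is within $C\delta$ of $c_i$.

\smallskip
\emph{A deviation by player $i$.} Outside an event of probability $2\delta$, two things hold: $|S^i_k-R^i_k|\le2\delta$ for all $k$, and every signal of a player $j\ne i$ is heard by every listener other than $i$. We argue on this good event. Let $k_*$ be the first round at whose end some $j\ne i$ is alarmed, with $k_*=\infty$ if there is none.

Let $k<k_*$. Each pair of slots sent by a player $j\ne i$ contains a signal. Each listener other than $i$ hears that signal and hears a valid pair, so he decodes the bit correctly. The audit of $i$ uses no message from $i$. So the auditor computes $S^i_k$, and since he stays calm, $R^i_k\ge c_i-6\delta$.

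Every player has slots in every round, since he is an auditor. In round $k_*+1$ an alarmed player therefore signals in both slots of a pair. By the end of that round all players other than $i$ are alarmed.

Let $A_k$ be the event that all players other than $i$ are alarmed at the start of round $k$. We have shown that, on the good event,
\[
\sum_{k=1}^K\Ind_{A_k^c}(R^i_k-c_i)\ge-6\delta K-4\norm r.
\]
The event $A_k$ is determined at the start of round $k$, so $\E[\Ind_{A_k}(R^i_k-c_i)]\ge-\delta$ by \eqref{T0}. Hence the expected average cost of player $i$ over the epoch is at least $c_i-C\delta$.

\smallskip
\emph{Concatenation.} For $p\ge2$, let $T_p$ be the length of the epoch built with $\delta=1/p$. Play it $n_p\ge1$ times, where $n_pT_p\ge pT_{p+1}$, and then pass to $p+1$. The epoch in progress at time $T$ has length $o(T)$. The bounds above hold conditionally on the past at the start of each epoch. So the resulting profile satisfies $\overline J_i\le c_i\le\underline J_i$ for all $i$, and it is a Nash equilibrium with costs $c_i$.

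Without deviations, an epoch consists, up to an expected fraction $O(1/p)$, of runs of $\sigma$ of length $T_0\ge p$ in rounds that start calm. This proves the last assertion of Theorem~\ref{T1}.\qed

\section{\bf Proof of Theorem~\ref{T3}}\label{S5}

Assume (B). By symmetry we let player $1$ use an arbitrary strategy. Players $2,\dots,N$ are called \emph{regular} and run the same automaton. Each carries a label $Z\in\{\pm1\pm\ii\}$, and $z\in\mathbb C$ denotes the average label of the regular players. The argument of $z$ decides whether the population uses $v$ or punishes. It is conserved in the mean field limit, and we shall control its drift of order $1/N$.

\subsection{The limit process}
Let $A^j_t$ be the pair (state, memory) of a regular player, and $m_t$ the empirical measure of these pairs. The \emph{limit process} is one copy of the automaton with initial law $m_0$, in which $\mu^j_t$ is replaced by the law $\mu_t$ of its own state. We write $\bar m_t$ for its law and $\bar\E$ for its expectation. The following finite horizon estimate is of a standard type; compare \cite{Gas}.

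\begin{lemma}\label{Lweak}
Fix an automaton, a time $T$ and a function $F(a,a',m)$ of class $C^2$ in $m$. For distinct regular players $j$ and $j'$,
\[
\E F(A^j_T,A^{j'}_T,m_T)=\bar\E F(A_T,A'_T,\bar m_T)+O(1/N),
\]
where $A$ and $A'$ are independent copies of the limit process, conditioned to start at $A^j_0$ and $A^{j'}_0$. For each $\beta>0$ we also have $\Prob(\max_{t\le T}\norm{m_t-\bar m_t}>\beta)\le Ce^{-cN}$. Both bounds are uniform in the initial configuration and in the strategy of player $1$.
\end{lemma}
\begin{proof}
Given $\cF_t$, the regular players move independently, by a kernel that is affine in $\mu^j_t$. The measure $\mu^j_t$ is the state marginal of $m_t$, up to $O(1/N)$. Conditionally also on the moves of $j$ and $j'$, the measure $m_{t+1}$ has mean $\Phi(m_t)+O(1/N)$ and variance $O(1/N)$. Here $\Phi$ is the polynomial map for which $\bar m_{t+1}=\Phi(\bar m_t)$. Taylor's formula gives the first claim for one step. The limiting expression is again of class $C^2$ in $m$, so we can iterate. The second claim follows from Hoeffding's inequality at each step, since $\Phi$ is Lipschitz.
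\end{proof}

\subsection{Three subroutines}
After step $t$, player $j$ can compute the vector
\[
\hat\mu^j_t=\eps^{-1}\big(\delta_{X^j_{t+1}}-(1-\eps)P_0(\cdot|X^j_t,U^j_t)\big)q^{-1},\qquad\text{for which}\quad\E[\hat\mu^j_t|\cF_t^+]=\mu^j_t.
\]
Choose $H\in\R^\X$, outside a finite union of proper subspaces, so that $u\mapsto P_0H(x,u)$ is nonconstant for every $x$. There are then $a>0$, a function $H_0$ and randomized actions $\alpha(x,\pm1)$ such that
\begin{equation}\label{alpha}
(1-\eps)P_0H(x,\alpha(x,\xi))=H_0(x)+a\xi,\qquad\xi=\pm1.
\end{equation}
Whenever no action is specified, the automaton plays a fixed one.

\smallskip
\emph{Polynomial coins.} Suppose each player holds a sign $\xi$. A \emph{poll} of $\xi$ occupies steps $t$ and $t+1$. The player uses $\alpha(X_t,\xi)$ at time $t$ and records the reading
\[
\hat\xi=a^{-1}\big(\hat\mu_{t+1}(H)-\hat\mu_t(H_0+\eps qH)\big).
\]
Readings are bounded by a constant $R\ge2$. In the limit process, \eqref{alpha} gives $\mu_{t+1}(H)=\mu_t(H_0+\eps qH)+a\bar\E\xi$. So the reading has conditional mean $\bar\E\xi$, whatever the player's past.

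Let $p$ be a polynomial mapping $[-R,R]^d$ into $(0,1)$. Expand it in the Bernstein basis of degree $M$ in each variable. The coefficients differ from the values of $p$ on the corresponding grid by $O(1/M)$, as one checks on monomials. For large $M$ they therefore lie in $(0,1)$. Polarization gives a polynomial $\tilde p$ in $dM$ variables, affine in each, that equals $p$ on the diagonal. Its values at the vertices of $[-R,R]^{dM}$ are those coefficients, so it maps this cube into a compact subset of $(0,1)$.

Now poll $d$ signs $\xi_1,\dots,\xi_d$, each $M$ times, and toss a coin whose bias is $\tilde p$ of the readings. In the limit process, given the player's past before the polls, this coin has bias exactly $p(\bar\E\xi_1,\dots,\bar\E\xi_d)$.

\smallskip
\emph{The echo.} This occupies three steps. At time $t$, player $j$ draws a fair sign $\xi^j$ and plays $\alpha(X^j_t,\xi^j)$. He records
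\[
\kappa^j=(a\eps)^{-1}\xi^j\,\hat\mu^j_{t+2}(q^{-1}H).
\]
In the limit process $\kappa$ has conditional mean $0$. In the $N$-person game,
\begin{equation}\label{echo}
\E[\kappa^j|\cF_t]=1/n.
\end{equation}
Indeed, given $\cF_t$, the states and actions of the other players at time $t+1$ are independent of $\xi^j$. For $j'\ne j$, the only term of $\E[(q^{-1}H)(X^{j'}_{t+2})|\cF_{t+1}^+]$ that involves player $j$ is $\eps H(X^j_{t+1})/n$. Its product with $\xi^j$ has mean $\eps a/n$. Thus the automaton can produce a drift of order $1/N$ without knowing $N$.

\smallskip
\emph{Monitored play.} Fix $\delta\in(0,1/2)$, and $w\in\Usm$ with $\varrho_{\mu_w}\ge\varrho(v)-\delta$. Consider the polytope of invariant state--action laws of $P(\cdot|\cdot,\cdot,\mu_v)$. Since $v$ is economical, its law minimizes the mean of $r(\cdot,\cdot,\mu_v)$ among those with state marginal $\mu_v$. Linear programming duality gives a multiplier $\phi\in\R^\X$ for this constraint. That is,
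\begin{equation}\label{tax}
r(\cdot,\cdot,\mu_v)+\phi\ \text{ has optimal ergodic cost }\ \varrho(v)+\mu_v(\phi)\ \text{ under }P(\cdot|\cdot,\cdot,\mu_v).
\end{equation}
Put $M_0=(1-\eps)P_0^v$ and $M_1=(1-\eps)P_0^w$, and let $\chi$ be the product of their characteristic polynomials. Then $\chi(1)\ne0$. For an integer $T'$ and $T=T'+\deg\chi$, define weights by
\[
\sum_{t<T}\omega_t\zeta^t=\frac{1+\zeta+\dots+\zeta^{T'-1}}{T'}\,\frac{\chi(\zeta)}{\chi(1)}.
\]
By the Cayley--Hamilton theorem, $\sum_t\omega_tM_0^t=\sum_t\omega_tM_1^t=0$. All weights are $O(1/T')$, and all but $2\deg\chi$ of them equal $1/T'$. So $\sum_t|\omega_t-1/T|\le\delta$ for large $T$.

A \emph{play stage} lasts $T$ steps, numbered from $0$. A player holding a bit $B$ uses $v$ if $B=0$ and $w$ if $B=1$. He records
\[
\theta^j=\sum_{t<T}\omega_t\big(\hat\mu^j_t(\phi)-\phi(X^j_t)\big).
\]

\subsection{The automaton}
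On the circle $\R/2\pi\mathbb Z$, consider the arcs $I=[-1,1]$, $I'=[2,4]$ and $I''=[5/2,7/2]$. Put $C_0=2\norm r+4\norm\phi+1$. Choose functions on the circle as follows.
\begin{itemize}
\item[--] $k_0$ is continuous, $0\le k_0\le1$, $k_0=1$ on $[-1/2,1/2]$, and $k_0=0$ outside $I$.
\item[--] $b_0$ is continuous, $b_0=C_0(1-k_0)-\delta$ outside $I'$, $b_0>0$ on $I'$, and $b_0\le\delta$ on $I''$.
\item[--] $h_1$ is smooth and independent of $\delta$, with $h_1'=1$ outside $I'$ and $h_1'\ge0$ outside $I''$.
\item[--] $h_2$ is smooth, with $h_2'b_0\ge0$ everywhere and $h_2'b_0\ge1$ outside $I$.
\end{itemize}
The last choice is possible because $b_0$ is positive on the closure of $I^c$ and negative near $0$.

Call $z$ \emph{good} if $1/8\le|z|\le2$, and write $\psi=\arg z$. By the Weierstrass theorem we can choose real polynomials $f,k,b$ in $(\operatorname{Re}z,\operatorname{Im}z)$ with the following properties. The polynomial $f$ maps $[-R,R]^2$ into $(0,1)$. For good $z$,
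\begin{gather}
f(z)\le\delta\ \text{ if }\psi\in I,\qquad f(z)\ge1-\delta\ \text{ if }\psi\in I',\label{f}\\
C_0(\norm{h_1'}+\norm{h_2'})\big(|k(z)-k_0(\psi)|+|b(z)-b_0(\psi)|\big)\le\delta.\label{kb}
\end{gather}
Approximating $s\mapsto1/(2\max(\sqrt s,1/8))$, we also choose a polynomial $\rho$ such that, for $|z|\le2R$,
\begin{equation}\label{rho}
|z|\rho(|z|^2)\le\tfrac34,\qquad\rho(|z|^2)\ge2\ \text{ if }|z|\le\tfrac18,\qquad|z|\rho(|z|^2)\ge\tfrac14\ \text{ if }|z|\ge\tfrac18.
\end{equation}
For a small constant $c_0>0$, the polynomial map
\[
\Gamma(z,s,s')=z\rho(|z|^2)\big(1+\ii c_0(k(z)s+b(z)s')\big)
\]
satisfies $|\Gamma|<1$ on $[-R,R]^4$.

The automaton starts with $Z=1+\ii$. It repeats a \emph{cycle}, which consists of $L$ rounds followed by a refresh stage.

\smallskip
\emph{Round $l$, for $0\le l<L$.} Poll $\operatorname{Re}Z$ and $\operatorname{Im}Z$, and draw $B$ as the polynomial coin for $f$. Run the echo, which gives $\kappa_l$. Run a play stage with the bit $B$, which gives $\theta_l$. We fix $T\ge1/\delta$ so large that $\sum_t|\omega_t-1/T|\le\delta$ and the play stage fills a fraction at least $1-\delta$ of the round.

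\smallskip
\emph{Refresh stage.} For $l\le L$ put
\[
Y_l=\prod_{l'<l}\big(1+\ii\theta_{l'}/\sqrt L\big),\qquad Y'_l=\prod_{l'<l}\big(1+\ii\kappa_{l'}/\sqrt L\big).
\]
These are bounded by $R_1=\exp(\frac12\max(\norm\theta,\norm\kappa)^2)$, which does not depend on $L$. Draw signs $S$ and $S'$ with means $\operatorname{Im}Y_L/R_1$ and $\operatorname{Im}Y'_L/R_1$. Poll $\operatorname{Re}Z$, $\operatorname{Im}Z$, $S$ and $S'$. Draw the real and imaginary signs of the new label as the polynomial coins for $(1+\operatorname{Re}\Gamma)/2$ and $(1+\operatorname{Im}\Gamma)/2$. Then forget everything except the new label.

\smallskip
The memory holds $Z$ and the history of the current cycle, so it is finite. Nothing in the construction depends on $N$. Only $L$ remains to be chosen. The rules of a round, and those of the refresh stage once $S$ and $S'$ are drawn, do not depend on $L$.

\subsection{The drift of the angle}
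In this subsection $N\ge N_0(L)$. Constants in $O(\cdot)$ are independent of $L$ and $N$, while $o(\cdot)$ refers to $N\to\infty$ with $L$ fixed. All bounds are uniform in the initial state and in the strategy of player $1$.

Consider one cycle, and condition on the past at its start. Write $\E_l$ for the conditional expectation at the start of round $l$. With $t$ running over the play stage of that round, put
\[
D_l=\E_l\sum_{t<T}\omega_t\big(\phi(X^1_t)-\mu^1_t(\phi)\big),\qquad D=\frac1L\sum_{l<L}\E D_l.
\]
Then $|D|\le4\norm\phi$. Let $s$ and $s'$ be the averages of $S$ and $S'$ over the regular players.

\begin{lemma}\label{Lreg}
In the limit process, $\bar\E S=\bar\E S'=0$. In the $N$-person game,
\[
\E s=\frac{\sqrt L\,D}{R_1n}+O(1/N),\qquad\E s'=\frac{\sqrt L}{R_1n}+O(1/N),\qquad\E[s^2+s'^2]=O(1/N).
\]
If player $1$ also runs the automaton, then $D=O(1/N)$.
\end{lemma}
\begin{proof}
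\emph{Step 1: the limit process.} Given the player's past at the start of a play stage, the law $p_t$ of his state solves $p_{t+1}=p_tM_B+\eps\mu_tq$. Since $\sum_t\omega_tM_B^t=0$, the vector $\sum_t\omega_tp_t$ depends on that past only through $B$. Given the past at the start of the round, $B$ has bias $f(z)$. So the conditional mean of $\sum_t\omega_t\phi(X_t)$ at the start of the round is deterministic. It therefore equals the unconditional mean $\sum_t\omega_t\mu_t(\phi)$. Hence
\begin{equation}\label{zero}
\bar\E_l\theta_l=\bar\E_l\kappa_l=0.
\end{equation}
It follows that $\bar\E Y_L=\bar\E Y'_L=1$, which proves the first claim.

Let $X_{(l)}$ be the state at the start of round $l$. In the limit process, $(X_{(l)},Z)$ is a Markov chain within the cycle, and each transition of the state is minorized by $\eps\mu_tq$. For $l'<l$, the probability of $\{X_{(l)}=x\}$ given $(X_{(l'+1)},Z)$ is therefore within $(1-\eps)^{l-l'-1}$ of a function of $Z$ alone. Since $Y_l-1=\ii L^{-1/2}\sum_{l'<l}Y_{l'}\theta_{l'}$, \eqref{zero} gives, for all $x$ and $\zeta$,
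\begin{equation}\label{mix}
\bar\E\big[(Y_l-1)\Ind_{\{X_{(l)}=x,\,Z=\zeta\}}\big]=O(L^{-1/2}).
\end{equation}

\emph{Step 2: one round of the game.} Apply Lemma~\ref{Lweak} to a single round, and use \eqref{zero}. For distinct regular players $j$ and $j'$,
\begin{equation}\label{pair}
\E_l\theta^j_l=O(1/N),\qquad\E_l[\theta^j_l\theta^{j'}_l]=O(1/N),\qquad\E_l[\kappa^j_l\kappa^{j'}_l]=O(1/N).
\end{equation}
If player $1$ runs the automaton, the first bound applies to him too, by symmetry. As $D_l=-\E_l\theta^1_l$ in that case, the last claim follows.

For an arbitrary strategy of player $1$, the identity $\frac1n\sum_{j\ge2}\mu^j_t=\mu^1_t+(\delta_{X^1_t}-\mu^1_t)/n$ gives
\begin{equation}\label{ledger}
\frac1n\sum_{j\ge2}\E_l\theta^j_l=\frac{D_l}n.
\end{equation}
Player $1$ cannot distinguish the regular players. Hence $\E_l\theta^j_l=\vartheta_l(X^j_{(l)},Z^j)$ for a random function $\vartheta_l=O(1/N)$ that does not depend on $j$.

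\emph{Step 3: the means.} Let $y_l$ and $y'_l$ be the averages of $Y^j_l$ and $Y'^j_l$ over the regular players. By \eqref{ledger},
\[
\E_l[y_{l+1}-y_l]=\frac{\ii}{\sqrt L}\Big(\frac{D_l}n+\sum_{x,\zeta}\vartheta_l(x,\zeta)\,\frac1n\sum_{j\ge2}(Y^j_l-1)\Ind_{\{X^j_{(l)}=x,\,Z^j=\zeta\}}\Big).
\]
By \eqref{mix} and the concentration bound of Lemma~\ref{Lweak}, applied to the whole cycle, the inner average has expected modulus $O(L^{-1/2})+o(1)$. Summing over $l$ gives
\[
\E y_L=1+\ii\sqrt L\,D/n+O(1/N).
\]
By \eqref{echo}, $\E y'_L=(1+\ii/(n\sqrt L))^L=1+\ii\sqrt L/n+o(1/N)$.

\emph{Step 4: the second moments.} By \eqref{pair} and the bound $|Y^j_l|\le R_1$, the increments of $y_l$ have conditional second moment $O(1/(LN))$ and conditional mean $O(1/(\sqrt LN))$. The Doob decomposition gives $\E|y_L-1|^2=O(1/N+L/N^2)=O(1/N)$. The same holds for $y'_L$, by \eqref{echo} and \eqref{pair}. Finally, given the $L$ rounds, $s$ has mean $\operatorname{Im}y_L/R_1$ and variance at most $1/n$, and likewise for $s'$.
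\end{proof}

We now index cycles by $p$. Let $z_p$ be the average label at the start of cycle $p$, let $\psi_p=\arg z_p$, and let $D^{(p)}$ be the value of $D$ for that cycle. For random variables $a_p$ put
\[
\langle a\rangle=\limsup_{M\to\infty}\ \sup\Big|\frac1M\sum_{p<M}\E a_p\Big|,
\]
where the supremum is over initial states and strategies of player $1$.

\begin{lemma}\label{Ldrift}
We have $\langle\Ind_{\{|z_p|<1/8\}}\rangle=o(1/N)$. For every smooth function $h$ on the circle,
\[
\Big\langle\Ind_{\{|z_p|\ge1/8\}}\,h'(\psi_p)\big(k(z_p)D^{(p)}+b(z_p)\big)\Big\rangle=O(L^{-1/2}).
\]
\end{lemma}
\begin{proof}
Let $z$ and $z^+$ be the average labels before and after a cycle. Apply Lemma~\ref{Lweak} to the refresh stage, after $S$ and $S'$ are drawn. For a fixed smooth function $F$ on $\mathbb C$, it gives
\begin{equation}\label{refresh}
\E F(z^+)=\E F(\Gamma(z,s,s'))+O(1/N).
\end{equation}

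Suppose $|z|<1/8$. By \eqref{refresh}, \eqref{rho} and Lemma~\ref{Lreg}, $|\E z^+|\ge2|z|-C_L/N$. The final coin tosses are independent, with biases bounded away from $0$ and $1$. So $z^+$ has variance at least $c/N$. For large $N$ we obtain
\[
\E|z^+|^2\ge|z|^2-C_L^2/N^2+c/N\ge|z|^2+c/(2N).
\]
By optional stopping, each sojourn in $\{|z|<1/8\}$ has expected length at most $CN$.

Suppose $|z|\ge1/8$. In the limit process the new average label is $z\rho(|z|^2)$, of modulus at least $1/4$. By Lemma~\ref{Lweak}, $\Prob(|z^+|<1/8)\le C_Le^{-c_LN}$. Together with the bound on sojourns, this proves the first claim.

Now take a smooth $F$ that equals $h(\arg z)$ for $|z|\ge1/8$. For such $z$ we have $|\Gamma|\ge1/4$, and
\[
F(\Gamma(z,s,s'))=h\Big(\psi+\arctan\big(c_0(k(z)s+b(z)s')\big)\Big).
\]
Taylor's formula, Lemma~\ref{Lreg} and \eqref{refresh} give
\[
\E F(z^+)-F(z)=\frac{c_0\sqrt L}{R_1n}\,h'(\psi)\big(k(z)D+b(z)\big)+O(1/N).
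\]
Average over cycles. The increments of the bounded sequence $F(z_p)$ telescope, and the cycles with $|z_p|<1/8$ contribute $o(1/N)$. Multiplying by $R_1n/(c_0\sqrt L)$ gives the second claim.
\end{proof}

\subsection{Conclusion}
We write $e(\delta)$ for quantities that depend only on the model, $v$, $\phi$ and $\delta$, and tend to $0$ with $\delta$. Choose $L$ so large that the refresh stage fills a fraction at most $\delta$ of a cycle, and that the second bound in Lemma~\ref{Ldrift} is at most $\delta$ for both $h_1$ and $h_2$. This fixes the automaton. Let $N$ be large. By \eqref{kb},
\begin{equation}\label{balance}
\Big\langle\Ind_{\{|z_p|\ge1/8\}}\,h'(\psi_p)\big(k_0(\psi_p)D^{(p)}+b_0(\psi_p)\big)\Big\rangle\le2\delta,\qquad h\in\{h_1,h_2\}.
\end{equation}

Consider a cycle that starts at a good $z$. Let $\bar r$ be the conditional expected average cost of player $1$ over that cycle.

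If $\psi\in I$, then by \eqref{f} a fraction at most $\delta$ of the limit population uses $w$ in each play stage. The matrix $(1-\eps)P_0^v+\eps q$ contracts total variation by the factor $1-\gamma'$, where $\gamma'=(1-\eps)\gamma$. So, in each play stage,
\begin{equation}\label{near}
\E\norm{\mu^1_t-\mu_v}\le(1-\gamma')^t+\delta/\gamma'+o(1),
\end{equation}
by Lemma~\ref{Lweak}. Lemma~\ref{Lacoe}, \eqref{tax} and $\sum_t|\omega_t-1/T|\le\delta$ then give $\bar r+D\ge\varrho(v)-e(\delta)$.

If $\psi\in I'$, then \eqref{near} holds with $\mu_w$ in place of $\mu_v$. Lemma~\ref{Lacoe} and the choice of $w$ give $\bar r\ge\varrho(v)-e(\delta)$.

We claim that, for every good $z$,
\begin{equation}\label{key}
\bar r+h_1'(\psi)\big(k_0(\psi)D+b_0(\psi)\big)\ge\varrho(v)-e(\delta).
\end{equation}
On $I$ we have $h_1'=1$ and $k_0D+b_0\ge D-\delta$, since $C_0\ge D$. On $I'$ we have $k_0=0$ and $h_1'b_0\ge-\norm{h_1'}\delta$. Elsewhere the left side equals $\bar r+C_0-\delta$, which is at least $\norm r$. This proves \eqref{key}.

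Average \eqref{key} over cycles, and use \eqref{balance} and the first claim of Lemma~\ref{Ldrift}. For $\sigma=(\mathfrak a,\dots,\mathfrak a)$ we obtain
\begin{equation}\label{lower}
\underline J_1(\sigma)\ge\varrho(v)-e(\delta).
\end{equation}

Finally, let player $1$ run the automaton. Then $D=O(1/N)$, by Lemma~\ref{Lreg}. So \eqref{balance} with $h=h_2$ shows that, for large $N$, all but a long run fraction $3\delta$ of the cycles start at a good $z$ with $\psi\in I$. In those cycles \eqref{near} holds, and in each play stage player $1$ uses $v$ with probability at least $1-\delta-o(1)$. By the minorization, his state--action law, averaged over the stage, is within $e(\delta)$ of $\mu_v(dx)v(du|x)$. Hence
\[
|\overline J_1(\sigma)-\varrho(v)|\le e(\delta),\qquad\Delta(\sigma,\mu_v)\le e(\delta).
\]
Since $\delta$ was arbitrary, these bounds, \eqref{lower} and symmetry prove Theorem~\ref{T3}.\qed

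\end{document}
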